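# Compound-Gaussian Noise Costs Adaptive Beamforming a Vanishing Fraction of Its Snapshots, for Arrays of up to exp(nᶜ) Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the output signal-to-noise ratios (SNR) that distortionless adaptive beamformers can reach in Gaussian and in impulsive noise, when trained on signal-free snapshots. We consider an arbitrary rule that maps $m$ Gaussian snapshots of size $N\times1$ to a weight vector. We prove that it has a counterpart that uses at most $(1+\varepsilon)m$ compound-Gaussian snapshots with arbitrary unknown textures. The outage curve of the counterpart is no worse, up to a factor $1-\varepsilon$ in SNR and an additive $\varepsilon$ in probability. This holds simultaneously for all positive definite covariance matrices, normalized to unit power at the first sensor, provided that $m\ge(\varepsilon^{-1}\log 2N)^A$ for an absolute constant $A$. Fixed $N$, $N$ proportional to $m$, and $N$ growing faster than any power of $m$ are all covered. The proof rests on a new entropy inequality for the amplitudes of Gaussian snapshots. The result is an existence theorem, and the counterpart is not claimed to be efficiently computable.

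## I. Introduction

The minimum variance distortionless response (MVDR) beamformer has to be learned from training snapshots, and its output SNR depends on how this is done. In Gaussian noise, many rules are well understood. They include sample matrix inversion [2], diagonal loading [3] and shrinkage for spiked models [4]. Local minimax limits at fixed dimension have also been obtained [5]. Each kind of prior knowledge about the interference leads to a different rule.

Radar and sonar noise is often impulsive, and is then modelled by multiplying each snapshot by an unknown texture. The usual remedy is Tyler's estimator [6] or the regularized Tyler estimator (RTE), which are analyzed by comparison with Gaussian estimators. For a fixed number $N$ of sensors, Tyler's estimator built on $n$ snapshots behaves like a sample covariance matrix built on $nN/(N+1)$ snapshots [7]. When $N$ and $n$ grow together, both estimators are close to Gaussian-model matrices [8]–[10], and thresholding them attains the Gaussian minimax rate for sparse shape matrices [11]. Elkhalil, Kammoun, Al-Naffouri and Alouini [1] derived central limit theorems for the SNR of the RTE-based MVDR in both regimes. In the proportional regime they did so by showing that, for a fixed number of interferers, this beamformer inherits the SNR of Gaussian diagonal loading.

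That reduction concerns one rule, one covariance model and one regime. It leaves open whether impulsive noise reduces the SNR that can be learned at all. A rule that exploits other prior knowledge may depend on the snapshot amplitudes in a delicate way, and the textures erase those amplitudes.

We show that, to first order, nothing is lost as long as $N\le\exp(n^c)$ for a small absolute constant $c$. Every Gaussian rule has a texture-free counterpart that needs only a vanishing fraction of additional snapshots. No continuity or structure is required of the rule, and no bound is placed on the condition number of the covariance. To our knowledge, earlier comparisons of output SNR treat specific estimators only.

The proof uses several known devices: Rao–Blackwellization, Han's inequality [12], the telescoping or "pinning" argument of [13], [14], the search of a random list as in channel simulation [15], and logarithmic power estimates [16]. The new ingredients are the entropy inequality of Lemma 1 and the blockwise removal of amplitudes built on it.

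Section II describes the model. Section III states the results, and Section IV discusses examples and limitations. The proofs follow the conclusion.

*Notations:* $(\cdot)^*$ is the conjugate transpose, $|\cdot|$ the Euclidean norm, and $\|u\|=(u^*\Sigma u)^{1/2}$ the norm induced by the true covariance. Differential entropy and mutual information, in nats, are $h$ and $I$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Robust MVDR Filtering with Arbitrary Rules

### A. Signal Model

An array of $N\ge2$ sensors receives a source with known steering vector $s_0\ne0$. The training snapshots are

$$x_i=\sqrt{\tau_i}\,g_i,$$

where the $g_i$ are independent $\mathcal{CN}(0,\Sigma)$ vectors. The textures $\tau_i>0$ are arbitrary. They may be deterministic, or depend on each other and on the $g_i$. Since they absorb the scale of $\Sigma$, we take

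$$\Sigma\in\mathcal S_N=\{\Sigma\succ0:\ \Sigma_{11}=1\}.$$

For the uniform linear array model of [1], this is the usual normalization $\operatorname{tr}\Sigma=N$. A weight vector with $u^*s_0=1$ has

$$\mathrm{SNR}(u)=\frac1{u^*\Sigma u}\le s_0^*\Sigma^{-1}s_0 .$$

As in [1], the texture factor common to all beamformers is omitted.

### B. Texture-Free Rules

A *rule* is a measurable map from the snapshots and an independent random seed to a vector $u$ with $u^*s_0=1$. Define the *direction* and the logarithmic *amplitude* of a snapshot by

$$d_i=\frac{g_i}{[g_i]_1}=\frac{x_i}{[x_i]_1},\qquad \ell_i=\log|[g_i]_1|^2 .$$

A rule is *texture-free* if it uses the snapshots only through their directions. The RTE-based MVDR is an example.

The phase of $[g_i]_1$ is uniform and independent of $(d_i,\ell_i)$, so it carries no information and can be simulated. Whatever $\Sigma\in\mathcal S_N$, the amplitude has density $f(\ell)=\exp(\ell-e^\ell)$, whose entropy is below $2$. Given $d_i$, the variable $e^{\ell_i}d_i^*\Sigma^{-1}d_i$ is $\mathrm{Gamma}(N,1)$. Hence the conditional density of $\ell_i$ is at most $\sqrt N$, and its entropy is a constant $h_N\ge-\frac12\log N$.

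## III. Behaviour of the Achievable SNR

### A. Transfer of the Outage Curve

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $0<\varepsilon\le\frac12$ and*

$$m\ge(\varepsilon^{-1}\log 2N)^A,\qquad n=\lfloor(1+\varepsilon)m\rfloor. \tag{1}$$

*For every rule $u_G$ using $m$ snapshots there is a texture-free rule $u_R$ using $n$ snapshots such that*

$$\mathbb P\big[\mathrm{SNR}(u_R(x_1,\dots,x_n))\ge(1-\varepsilon)\gamma\big]\ \ge\ \mathbb P\big[\mathrm{SNR}(u_G(g_1,\dots,g_m))\ge\gamma\big]-\varepsilon$$

*for all $\Sigma\in\mathcal S_N$, all textures and all $\gamma>0$.*

*Proof.* The proof is in Appendix B. ∎

The rule $u_R$ depends on $u_G$, but not on $\Sigma$ or $\gamma$.

Let a class $\mathcal C\subset\mathcal S_N$ represent the prior knowledge. Let $\eta_G(m,\alpha)$ be the supremum of the numbers $\eta$ such that some rule with $m$ Gaussian snapshots achieves $\mathrm{SNR}\ge\eta\,s_0^*\Sigma^{-1}s_0$ with probability at least $1-\alpha$ for every $\Sigma\in\mathcal C$. Define $\eta_{CG}$ in the same way, with the guarantee required for all textures.

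**Corollary 1.** *Under (1), for every class $\mathcal C$ and $0<\alpha<1-\varepsilon$,*

$$(1-\varepsilon)\,\eta_G(m,\alpha)\le\eta_{CG}(n,\alpha+\varepsilon)\le\eta_G(n,\alpha+\varepsilon).$$

*In particular, consider classes and sample sizes $n_N\ge(\log N)^{2A}$ indexed by $N\to\infty$. Suppose that $\eta_G(\lfloor\lambda n_N\rfloor,\alpha)\to\eta(\lambda)$ for all $\alpha\in(0,1)$ and all $\lambda$ near $1$, with $\eta$ continuous at $1$. Then $\eta_{CG}(n_N,\alpha)\to\eta(1)$.*

*Proof.* The first inequality follows from Theorem 1. The second holds because $\tau_i\equiv1$ is allowed. For the limit, take $m=\lfloor n_N/(1+\varepsilon)\rfloor$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### B. Information Carried by the Amplitudes

The main tool is Bayesian. Let $\Sigma$ be random, with finitely many values in $\mathcal S_N$.

**Lemma 1.** *Let $\kappa\ge2$ be an integer with $k=\kappa^3\le N$. Let $F$ be side information, and let $G$ be an $N\times k$ matrix whose columns are independent $\mathcal{CN}(0,\Sigma)$ given $(\Sigma,F)$. Write $d,\ell$ for the direction and amplitude of its first column, and $G_-$ for the other columns. Let $\theta$ be a random variable such that $(GU,F,\theta)$ has the law of $(G,F,\theta)$ for every unitary $U$. Then, for every estimate $\hat\ell=\hat\ell(d,F)$,*

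$$h(\ell\mid d,F,\theta)\ \ge\ h(\ell\mid d,F,G_-)-\frac{I(\theta;G\mid F)}{\kappa^4}-\frac C\kappa-\kappa^7\,\mathbb E(\ell-\hat\ell)^2 .$$

*Proof.* The proof is in Appendix A. ∎

The information in $k$ snapshots is divided by $k^{4/3}$, not by $k$. This is possible because the span of $k$ Gaussian snapshots contains many more than $k$ snapshots whose amplitudes act as separate coordinates. A first consequence is that the amplitudes say little about any parameter.

**Theorem 2.** *Assume (1) and $N\ge(\varepsilon^{-1}\log2N)^A$. For every finitely supported prior on $\mathcal S_N$ and every function $\theta$ of $\Sigma$,*

$$I(\theta;d_1,\dots,d_n)\ge(1-\varepsilon)\,I(\theta;g_1,\dots,g_m)-\varepsilon m .$$

*Proof.* The proof is in Appendix C. ∎

## IV. Examples and Limitations

- *Fixed $N$.* Both models attain the optimal SNR as $n\to\infty$. The factor $N/(N+1)$ of [7] affects a vanishing term, so it is consistent with Theorem 1.
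- *Proportional regime.* Sample matrix inversion retains a fraction of about $1-N/m$ of the optimal SNR [2]. A constant factor in the sample size thus changes the limiting SNR, and the factor $1+\varepsilon$ is what makes the limits in Corollary 1 coincide. The theorem applies equally to data-driven loading, nonlinear shrinkage, Bayes rules and learned rules.
- *$N$ much larger than $n$.* Given $\Sigma$ and its direction, an amplitude fluctuates on the scale $N^{-1/2}$, and a Gaussian rule may be sensitive to that scale. The theorem does not assume that the textures can be estimated so accurately.

Theorem 1 is a first-order statement and does not transfer the $n^{-1/2}$ fluctuations studied in [1]. It does not assert that the RTE is the required counterpart. The construction searches very large lists, and the exponent $A$ is large and has not been optimized.

## V. Conclusion

When the number of snapshots exceeds a fixed power of $\log N$, arbitrary unknown textures cost a vanishing fraction of the snapshots and of the output SNR. This holds for every beamforming rule and every class of normalized covariance matrices, so first-order SNR limits in impulsive noise can be computed in the Gaussian model. It remains open whether the restriction on $N$ is necessary, and whether efficient Gaussian rules always have efficient counterparts.

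## Appendix A: Proof of Lemma 1

Let $M=\kappa^4$, so that $k\le M\le k^2$. Draw $a_1,\dots,a_M$ independently and uniformly from the unit sphere of $\mathbb C^k$. Let $y_j=Ga_j$ have direction $e_j$ and amplitude $\lambda_j$. Put $D=(e_j)_{j\le M}$ and $\lambda=(\lambda_j)_{j\le M}$. By invariance, $(e_j,\lambda_j,F,\theta)$ has the law of $(d,\ell,F,\theta)$. Subadditivity and data processing give

$$M\,h(\ell\mid d,F,\theta)\ge h(\lambda\mid D,F,\theta)\ge h(\lambda\mid D,F)-I(\theta;G\mid F). \tag{2}$$

We bound $h(\lambda\mid D,F)$ from below.

*1) A change of variables.* Almost surely, $D$ determines the column space of $G$, and the matrices $e_je_j^*$ are linearly independent. Regard $S=GG^*$ as a positive definite operator on that space, and write

$$S=R+\sum_j\chi_j\,e_je_j^*,$$

with $R$ orthogonal to all the $e_je_j^*$.

Given $F$ and the column space, $S$ has a density, and given $S$ so do the $e_j$. Hence $\chi$ has a density given $(R,D,F)$. Given $\Sigma$, each $\chi_j$ is a rational function of real Gaussian variables. Thus $\mathbb E\log(1+|\chi_j|)<\infty$, and the entropies below are well defined.

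Since $y_i^*S^{-1}y_j=a_i^*a_j$, we have

$$e^{-\lambda_i}=e_i^*S^{-1}e_i=\frac{\partial\log\det S}{\partial\chi_i},\qquad \frac{\partial\lambda_i}{\partial\chi_j}=K_{ij}e^{-\lambda_j},\qquad K_{ij}=|a_i^*a_j|^2 .$$

The map $\chi\mapsto\lambda$ is injective because $\log\det$ is strictly concave. Therefore

$$\begin{aligned}
h(\lambda\mid D,F)&\ge h(\lambda\mid R,D,F)\\
&=h(\chi\mid R,D,F)-\sum_j\mathbb E\lambda_j+\mathbb E\log\det K\\
&\ge\sum_j\big[h(\chi_j\mid\chi_{-j},R,D,F)-\mathbb E\lambda_j\big]+\mathbb E\log\det K\\
&=\sum_jh(\lambda_j\mid\chi_{-j},R,D,F)+\mathbb E\log\det K .
\end{aligned} \tag{3}$$

The third line is the chain rule with additional conditioning. The last line uses $K_{jj}=1$.

*2) The conditional entropies.* By symmetry take $j=1$. The pair $(\chi_{-1},R)$ is a function of $(S-y_1y_1^*,D)$. Rotate $G$ by a unitary matrix with first column $a_1$. Then $y_1$ becomes the first column, $S-y_1y_1^*$ becomes $G_-G_-^*$, and the other $a_j$ remain independent and uniform. Thus

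$$h(\lambda_1\mid\chi_{-1},R,D,F)\ge h(\ell\mid d,F,G_-)-I(\ell;e_2,\dots,e_M\mid d,F,G_-). \tag{4}$$

Given $G$, the directions $e_2,\dots,e_M$ are i.i.d. Compare their law with the one obtained when $\ell$ is replaced by $\hat\ell$, and put $x=\hat\ell-\ell$. The replacement amounts to multiplying the first coordinate of each $a_j$ by $e^{x/2}$. The resulting complex line has density

$$e^{-x}\big(1+(e^{-x}-1)|[a]_1|^2\big)^{-k}$$

relative to the uniform law. The Kullback–Leibler divergence for one direction is therefore at most

$$x+k\,\mathbb E_a\log\big(1+(e^{-x}-1)|[a]_1|^2\big)\le kx^2 .$$

Indeed, the left side is at most $x+e^{-x}-1\le x^2$ for $x\ge-1$, and at most $k|x|$ otherwise. The comparison law depends only on $(d,F,G_-)$. Hence the mutual information in (4) is at most $Mk\,\mathbb E(\ell-\hat\ell)^2$.

*3) The determinant.* The matrix $K$ is the Gram matrix of the unit vectors $a_ja_j^*$. So $\det K=\prod_jX_j$, where $X_j\in[0,1]$ is the squared distance from $a_ja_j^*$ to the span of its predecessors. Condition on those predecessors. For Hermitian $B$,

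$$\mathbb E(a_j^*Ba_j)^2=\frac{\operatorname{tr}B^2+(\operatorname{tr}B)^2}{k(k+1)} .$$

Summing over an orthonormal basis of the span gives $\mathbb E(1-X_j)\le(M+k)/k^2\le2/\kappa^2$.

The Carbery–Wright inequality [17] states that a polynomial $P\not\equiv0$ of degree at most four in standard Gaussian variables satisfies $\mathbb P(|P|\le y\,\mathbb E|P|)\le Cy^{1/4}$. Write $a_j=\zeta/|\zeta|$ with $\zeta$ standard Gaussian, and take $P=|\zeta|^4X_j$. Its two factors are independent, $\mathbb EX_j\ge\frac12$, and $\mathbb P(|\zeta|^4\le2\mathbb E|\zeta|^4)\ge\frac12$. Hence $\mathbb P(X_j\le y)\le Cy^{1/4}$, and so $\mathbb E\log^2X_j\le C$. It follows that

$$\mathbb E(-\log X_j)\le2\,\mathbb E(1-X_j)+C\,\mathbb P(X_j<\tfrac12)^{1/2}\le C/\kappa .$$

Thus $\mathbb E\log\det K\ge-CM/\kappa$. Combining (2)–(4) and dividing by $M$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

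We first treat one SNR threshold and a finitely supported prior. The amplitudes are removed one block at a time. At each step we make the current rule stable by averaging over rotations, guess the amplitudes of one block from a short list, and test the guesses on new snapshots. A minimax argument then removes the prior.

### 1) Parameters and elementary tools

Set

$$w=\lceil C_0\,\varepsilon^{-1}\log2N\rceil,\qquad\kappa=w^{75},\qquad k=\kappa^3,\qquad N_0=\kappa^8 .$$

Here $C_0$ is a large absolute constant, on which $c$ and $C$ do not depend. We use freely that $w$ is large. Choose $A$ so that $(\varepsilon^{-1}\log 2N)^A\ge N_0^4$. Then $m\ge N_0^4$.

The *score* of a vector $u\neq0$ on $r$ directions is $\mathrm{sc}(u)=\frac1r\sum_{i}\log|u^*d_i|$.

**Lemma 2.** *For fixed $u$ and $\Sigma$, $0<z\le1$ and $y\ge z$,*

$$\mathbb P\big(|\mathrm{sc}(u)-\log\|u\||\ge y\big)\le4e^{-crzy}.$$

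*Proof.* We have $|u^*d_i|/\|u\|=|\xi_i|/|\zeta_i|$, where $\xi_i=u^*g_i/\|u\|$ and $\zeta_i=[g_i]_1$ are both $\mathcal{CN}(0,1)$. The variables $\log|\xi_i|$ and $\log|\zeta_i|$ are subexponential and have the same mean. Apply Bernstein's inequality to each average. ∎

**Lemma 3.** *The following hold uniformly in $\Sigma\in\mathcal S_N$.*

*(i) If $N\le N_0$, some texture-free rule with $m$ snapshots has $\mathrm{SNR}\ge e^{-C/N_0}s_0^*\Sigma^{-1}s_0$ with probability at least $1-e^{-N_0}$.*

*(ii) If $N\ge N_0$ and $g_0$ is a further snapshot, some function $\hat\ell(d_0,d_1,\dots,d_m)$ satisfies $\mathbb E(\ell_0-\hat\ell)^2\le C/N_0$.*

*Proof.* Let $p=\min(N,N_0)$. For $u\ne0$ supported on the first $p$ coordinates, let $\mathrm{med}(u)$ be a median of $|u^*d_1|,\dots,|u^*d_m|$.

Take $\xi,\zeta$ as in Lemma 2 and $y>1$. The form $y|\zeta|^2-|\xi|^2$ has eigenvalues $\mu_+>0\ge\mu_-$, with sum $y-1$ and difference at most $y+1$. It is therefore nonnegative with probability $\mu_+/(\mu_+-\mu_-)\ge y/(1+y)$. The same holds with $\xi$ and $\zeta$ exchanged.

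The sets $\{|u^*d|\le y\}$ and $\{|u^*d|\ge y\}$ are half-spaces in $p^2$ real coordinates of $dd^*$. By the Vapnik–Chervonenkis inequality, all their empirical frequencies are within $C\sqrt{(p^2+N_0)/m}\le C/N_0$ of their probabilities, except with probability $e^{-N_0}$. On that event,

$$\big|\log(\mathrm{med}(u)/\|u\|)\big|\le C/N_0\quad\text{for all such }u .$$

For (i), minimize $\mathrm{med}(u)$ to within a factor $e^{1/N_0}$ over a countable dense subset of $\{u^*s_0=1\}$.

For (ii), note that $e^{\ell_0}\sup_u|u^*d_0|^2/\|u\|^2$ is a $\mathrm{Gamma}(p,1)$ variable $\Gamma$, and that $\mathbb E\log^2(\Gamma/p)\le C/p$. Take

$$\hat\ell=\log p-\log\sup_u\frac{|u^*d_0|^2}{\mathrm{med}(u)^2},$$

clipped to $[-p,p]$. The exceptional event and the clipping contribute at most $Cp^2e^{-p}$ to the mean square error. ∎

Part (i) proves Theorem 1 for $N\le N_0$. From now on $N\ge N_0$. By part (ii), whenever $F$ contains $m$ directions of other snapshots, Lemma 1 gives

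$$h(\ell\mid d,F,\theta)\ge h(\ell\mid d,F,G_-)-\frac{I(\theta;G\mid F)}{k\kappa}-\frac C\kappa . \tag{5}$$

**Lemma 4.** *Let $X$ have conditional density $\mu$ given $\mathcal G$. Let the probability density $\nu$ and the set $\mathcal E$ be determined by $\mathcal G$. For $\Lambda\ge1$, draw $\lceil e^{3\Lambda}\rceil$ points from $\nu$, independently given $(\mathcal G,X)$. Then*

$$\mathbb P\big(X\in\mathcal E,\ \mu(X)\le e^\Lambda\nu(X),\ \text{no draw lies in }\mathcal E\big)\le2e^{-\Lambda}.$$

*Moreover, the negative part of $\log(\mu(X)/\nu(X))$ has mean at most $1$.*

*Proof.* If $\nu(\mathcal E)<e^{-2\Lambda}$, the first two conditions have conditional probability at most $e^{-\Lambda}$. Otherwise, all draws miss $\mathcal E$ with probability at most $\exp(-e^\Lambda)$. The last claim follows from $\mathbb E[\nu(X)/\mu(X)]\le1$. ∎

### 2) The amplitudes are nearly independent

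Until part 6, $\Sigma$ has a fixed finitely supported prior. For $i\le t$ let

$$F_{i,t}=(d_1,\dots,d_t,\ell_1,\dots,\ell_i),\qquad H(i,t)=h(\ell_0\mid d_0,F_{i,t}).$$

The function $H$ is nonincreasing in both arguments. It takes values in $[h_N,2]$, an interval of length at most $w$.

We repeatedly use the following *telescoping* bound. If $\varphi$ takes values in an interval of length $\Omega$, the average of $\varphi(t)-\varphi(t+k')$ over $T$ consecutive integers is at most $k'\Omega/T$ in absolute value.

Put

$$J=w^5,\quad Q=2J,\quad b=\lceil m/J\rceil,\quad r=\lceil m/w^7\rceil,\quad L=\lceil m/w^{22}\rceil,\quad T=2rQ .$$

Note that $T\ge m/w^2$.

**Lemma 5.** *The average of $H(b,t)-H(t,t)$ over any $T$ consecutive integers in $[m,2m]$ is at most $Cw^3/\kappa$.*

*Proof.* Fix $0\le i<b$. Apply (5) with $F=F_{i,t}$, $\theta=(\ell_{i+1},\dots,\ell_t)$ and $G=[g_{t+1},\dots,g_{t+k}]$. By exchangeability and monotonicity,

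$$H(b,t)-H(t,t)\le H(i,t)-H(i+k,t+k)+\frac{I(\theta;G\mid F)}{k\kappa}+\frac C\kappa .$$

Let $\Psi(t)=h(\ell_{i+1},\dots,\ell_t\mid F_{i,t})-(t-i)h_N$. On the range used, $0\le\Psi\le3mw$. Each new amplitude adds at most $w$ to $\Psi$, so

$$I(\theta;d_{t+1},\dots,d_{t+k}\mid F)\le\Psi(t)-\Psi(t+k)+kw .$$

The amplitudes of $G$ add at most $kw$ further information. By telescoping, the average of $I(\theta;G\mid F)$ over $t$ is at most $5kw^3$. The average of $H(i,t)-H(i+k,t+k)$ over $t$ and $i$ is at most $kw/T+kw/b\le1/\kappa$. ∎

Let $t_q=t_0+2rq$, where $t_0$ is one of the $2r$ integers in $[(J+1)b+2r,\,(J+1)b+4r)$. For $0\le q<Q$ define

$$\begin{aligned}
H_q&=H(t_q+L+k,\ t_q+L+k),\\
\Delta_q&=H(b,\ t_q-1)-H_q,\\
\Delta'_q&=H(b+L,\ t_q-1+L)-H_q .
\end{aligned}$$

Both differences are nonnegative. As $(t_0,q)$ varies, $t_q$ runs once over $T$ consecutive integers. By Lemma 5 and telescoping of $H(t,t)$, the mean of $\Delta_q$ is at most

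$$Cw^3/\kappa+(L+k+1)w/T\le Cw^{-19}.$$

Likewise, the mean of $\Delta'_q$ is at most $Cw^3/\kappa+(k+1)w/T\le Cw^{-72}$. By Markov's inequality we can fix $t_0$ so that

$$\frac1Q\sum_q\Delta_q\le Cw^{-19},\qquad\max_q\Delta'_q\le w^{-38}. \tag{6}$$

Let $\mathcal T=(g'_1,\dots,g'_L)$ be further snapshots, used only in the analysis. Fix $q$ and put $\mathcal D_q=F_{b,t_q}$. For $b<i\le t_q$, let $\nu_i$ be the conditional density of $\ell_i$ given $\mathcal D_q$, and $\nu'_i$ its conditional density given $(\mathcal D_q,\mathcal T)$. Set

$$\iota_i=\log\frac{\nu'_i(\ell_i)}{\nu_i(\ell_i)},\qquad Z_q=\sum_{b<i\le t_q}\iota_i .$$

Call $q$ *regular* if $Z_q\le JL/6$.

**Lemma 6.** *With probability at least $1-Cw^{-2}$, at least $J$ of the $Q$ indices are regular. For each $q$ and each fixed $\mathcal P\subset(b,t_q]$ with at most $2b$ elements,*

$$\mathbb P\Big(q\text{ is regular and }\sum_{i\in\mathcal P}\iota_i>2L/3\Big)\le w^{-12}.$$

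*Proof.* Let $\mu$ be the joint density of $(\ell_i)_{b<i\le t_q}$ given $(\mathcal D_q,\mathcal T)$. Then

$$Z_q=\log\frac\mu{\prod\nu_i}-\log\frac\mu{\prod\nu_i'} .$$

By the chain rule, the joint conditional entropy is at least $(t_q-b)H_q$. So the first term has mean at most $t_q\Delta_q$. The last claim of Lemma 4, applied to both terms, gives $\mathbb E(Z_q)_+\le2m\Delta_q+2$. By (6), the expected fraction of irregular indices is at most $Cmw^{-19}/(JL)\le Cw^{-2}$. Markov's inequality gives the first claim.

Each density $\nu\in\{\nu_i,\nu'_i\}$ is at most $\sqrt N$ and satisfies $\mathbb P(\nu(\ell_i)\le e^{-y}f(\ell_i))\le e^{-y}$. Hence $\mathbb E\iota_i^2\le Cw^2$. The $\iota_i$ are exchangeable, so the variance formula for sampling without replacement gives

$$\mathbb E\Big(\sum_{i\in\mathcal P}\iota_i-\frac{\#\mathcal P}{t_q-b}Z_q\Big)^2\le Cmw^2 .$$

Since $\#\mathcal P/(t_q-b)\le2/J$, the subtracted term is at most $L/3$ when $q$ is regular. Chebyshev's inequality bounds the probability in the second claim by $Cmw^2/L^2\le w^{-12}$. ∎

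### 3) Construction of intermediate rules

Let $B_j=\{jb+1,\dots,(j+1)b\}$ for $0\le j\le J$. Run $u_G$ on $m$ snapshots from $B_1\cup\dots\cup B_J$, with simulated phases. The indices in $(t_q-r,t_q]$ are the *spare* snapshots of step $q$.

We define vectors $u_{j,q}$ for $0\le j\le J$ and $0\le q\le Q$. Each is either zero or satisfies $u^*s_0=1$. It depends only on

- the directions with index at most $t_q-r$,
- the amplitudes in $B_0\cup B_{j+1}\cup\dots\cup B_J$,
- random seeds.

Put $z=w^{-7}$ and $\beta_q=e^{(3q+2)z}\le2$. The vector $u_{j,q}$ is selected from a list $\mathcal L_{j,q}$ of at most $e^{3L}+2$ vectors, computed from snapshots with index at most $t_{q-1}$. It is the first nonzero member whose score on the indices $(t_{q-1},t_{q-1}+r]$ is at most $(3q+1)z$. It is zero if there is no such member.

Since $rz^2\ge wL/2$, Lemma 2 gives

$$\mathbb P\big(u_{j,q}=0\text{ and some }u\in\mathcal L_{j,q}\text{ has }0<\|u\|\le e^{3qz}\big)\le e^{-L}, \tag{7}$$

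$$\mathbb E\big[\|u_{j,q}\|^2\,\mathbf 1\{\|u_{j,q}\|>\beta_q\}\big]\le e^{-L}. \tag{8}$$

For (8), a member with $\log\|u\|=(3q+1)z+y$ and $y>z$ contributes at most $16e^{2y-crzy}\le16e^{-crz^2/2}$. We then sum over the list.

The initial lists are $\mathcal L_{0,0}=\{u_G\}$ and $\mathcal L_{j,0}=\emptyset$ for $j\ge1$. Every list $\mathcal L_{j,q+1}$ contains $u_{j,q}$. For $j\ge1$ it also contains candidates built from $u=u_{j-1,q}$, as follows.

*Averaging.* Write $u=U(G_b,\omega)$, where $G_b$ has the snapshots of $B_j$ as columns and $\omega$ collects all other inputs. For an $N\times p$ matrix $X$ with $p\ge b$, define

$$v(X)=\int U(XO,\omega)\,dO,$$

where $O$ is a Haar-distributed $p\times b$ isometry. Set $v(X)=0$ if the integral does not converge absolutely. The function $v$ is invariant under right multiplication by unitary matrices.

Append further independent snapshots to $G_b$ to form matrices $G_p$, and put $V_p=v(G_p)$. Then $V_p$ is the conditional mean of $u$ given $\Sigma$, $\omega$, $G_pG_p^*$ and all later columns. So $(V_p)$ is a reverse martingale.

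Use the norm $\|v\|_+^2=\|v\|^2+|s_0^*v|^2$. By (8), $\mathbb E\|u\|_+^2\le6$. The martingale increments are orthogonal, so some deterministic $p\in[b+1,b+r]$ satisfies

$$\mathbb E\|V_p-V_{p+k-1}\|_+^2\le\mathbb E\|V_{p-1}-V_{p+k-1}\|_+^2\le12k/r . \tag{9}$$

Fix this $p$. Let $\mathcal P$ consist of $B_j$ and the first $p-b$ spare indices of step $q$, and let $G_p$ have these snapshots as columns. The spare snapshots are not inputs of $u$, so (9) applies.

*Guessing.* For $\ell'\in\mathbb R^{\mathcal P}$, let $V(\ell')$ be the value of $v$ at the matrix with columns $e^{\ell_i'/2}d_i$, $i\in\mathcal P$. Thus $V(\ell_{\mathcal P})=V_p$. With new seeds, draw $\lceil e^{3L}\rceil$ vectors $\ell'$ from $\nu_{\mathcal P}=\prod_{i\in\mathcal P}\nu_i$. For each draw with $s_0^*V(\ell')\ne0$, add $V(\ell')/(s_0^*V(\ell'))$ to $\mathcal L_{j,q+1}$.

These candidates use only $\mathcal D_q$, $\omega$ and the new seeds. In particular, they use no amplitude from $B_j$ or from a spare snapshot.

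### 4) Analysis of one step

**Lemma 7.** *For $1\le j\le J$ and $0\le q<Q$,*

$$\mathbb P\big(u_{j-1,q}\ne0,\ q\text{ is regular},\ u_{j,q+1}=0\big)\le Cw^{-12}.$$

*Proof.* Keep the notation above, and set $\delta=w^{-20}$ and $\sigma=w^{-26}$.

*(a) The averaged vector is good.* The number $W=s_0^*V_p$ is a conditional probability of the event $\{u\ne0\}$. Hence $\mathbb P(u\ne0,\ W<w^{-12})\le w^{-12}$. By Jensen's inequality, $\|V_p\|-\beta_qW$ is at most the conditional mean of $\|u\|\mathbf 1\{\|u\|>\beta_q\}$, which (8) controls. So, outside an event of probability $2w^{-12}$, $u\ne0$ implies

$$W\ge w^{-12},\qquad\|V_p\|\le\beta_qW+\delta . \tag{10}$$

*(b) A noisy sketch of it says little about the amplitudes.* Let $\tilde G$ consist of $k-1$ further snapshots, used only in the analysis, and let $V^+=v([G_p,\tilde G])$. Define

$$\Phi(v)=\big(\sqrt L\,s_0^*v,\ g_1'^*v,\dots,g_L'^*v\big),\qquad\theta=\Phi(V^+)+\sigma\xi,$$

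where $\xi\sim\mathcal{CN}(0,I_{L+1})$ is independent of everything else. If $v$ is independent of $\mathcal T$ given $\Sigma$, then $\mathbb E|\Phi(v)|^2=L\,\mathbb E\|v\|_+^2$.

Fix $i\in\mathcal P$ and put $G=[g_i,\tilde G]$. Let $F_i$ consist of $\mathcal T$, the seeds in $\omega$, and the directions and amplitudes of all snapshots up to $t_q$ other than $i$. The vector $V^+$ is unchanged by a unitary rotation of $G$, so (5) applies to $(G,F_i,\theta)$.

Let $V^-$ be the value of $v$ at $G_p$ with column $i$ removed. It is a function of $F_i$. Comparing the conditional law of $\theta$ with $\mathcal{CN}(\Phi(V^-),\sigma^2I)$ and using (9), we get

$$I(\theta;G\mid F_i)\le\frac{L\,\mathbb E\|V^+-V^-\|_+^2}{\sigma^2}\le\frac{12Lk}{r\sigma^2}\le Ckw^{37}.$$

Also $h(\ell_i\mid d_i,F_i,\tilde G)\ge H_q$. Hence (5) gives

$$h(\ell_i\mid d_i,F_i,\theta)\ge H_q-Cw^{-38}. \tag{11}$$

Let $\mathcal G$ consist of $\mathcal D_q$, $\mathcal T$, $\omega$, $\theta$ and the amplitudes with index at most $t_q$ outside $\mathcal P$. Let $\mu$ be the conditional density of $\ell_{\mathcal P}$ given $\mathcal G$. The chain rule and (11) give $h(\ell_{\mathcal P}\mid\mathcal G)\ge p(H_q-Cw^{-38})$. By (6),

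$$\mathbb E\log\frac{\mu(\ell_{\mathcal P})}{\prod_{i\in\mathcal P}\nu'_i(\ell_i)}\le p\,(\Delta_q'+Cw^{-38})\le Cmw^{-38}.$$

The negative part of this logarithm has mean at most $1$. So the logarithm exceeds $L/3$ with probability at most $Cw^{-16}$. Together with Lemma 6, this gives

$$\mathbb P\big(q\text{ is regular and }\mu(\ell_{\mathcal P})>e^L\nu_{\mathcal P}(\ell_{\mathcal P})\big)\le Cw^{-12}. \tag{12}$$

*(c) Some guess matches the sketch.* The set

$$\mathcal E=\{\ell':\ |\theta-\Phi(V(\ell'))|^2\le L\delta^2\}$$

is determined by $\mathcal G$. By (9) and Markov's inequality,

$$\mathbb P(\ell_{\mathcal P}\notin\mathcal E)\le(2\sigma^2+12k/r)/\delta^2\le Cw^{-12}.$$

Apply Lemma 4 with $\Lambda=L$ and use (12). Outside an event of probability $Cw^{-12}$, if $q$ is regular then both $\ell_{\mathcal P}$ and some draw $\ell'$ lie in $\mathcal E$. For that draw,

$$|\Phi(V(\ell')-V_p)|^2\le4L\delta^2 . \tag{13}$$

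*(d) A matching guess is close.* Given $\Sigma$, the snapshots $\mathcal T$ are independent of $V_p$ and of all the vectors $V(\ell')$. For each draw, therefore,

$$\sum_l|g_l'^*(V(\ell')-V_p)|^2=\|V(\ell')-V_p\|^2\,\Gamma,$$

where $\Gamma$ is $\mathrm{Gamma}(L,1)$. We have $\mathbb P(\Gamma\le e^{-5}L)\le(e^{-5}L)^L/L!\le e^{-4L}$. Take a union bound over the draws. Outside an event of probability $2e^{-L}$, (13) implies

$$\|V(\ell')-V_p\|\le25\delta,\qquad|s_0^*V(\ell')-W|\le2\delta .$$

By (10), the corresponding candidate has norm at most

$$\frac{\beta_qW+26\delta}{W-2\delta}\le\beta_q(1+Cw^{-8})\le e^{3(q+1)z}.$$

Inequality (7) completes the proof. ∎

### 5) Conclusion for a fixed prior and threshold

By (7), $\|u_G\|\le1$ implies $u_{0,0}\ne0$, except with probability $e^{-L}$. By (7) and (8), $u_{j,q}\ne0$ implies $u_{j,q+1}\ne0$, except with probability $2e^{-L}$.

There are at most $Cw^{10}$ pairs $(j,q)$. These exceptions and those of Lemma 7 thus have total probability at most $Cw^{-2}$. Outside them, a nonzero vector persists from each $q$ to the next, and $j$ advances by one at each regular $q$ until it reaches $J$. Lemma 6 and (8) give

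$$\mathbb P\big(0<\|u_{J,Q}\|\le\beta_Q\big)\ge\mathbb P(\|u_G\|\le1)-Cw^{-2},\qquad\beta_Q\le e^{8/w^2}.$$

The vector $u_{J,Q}$ uses at most $(1+1/w)m$ directions, and no amplitudes except those in $B_0$.

These last amplitudes can be guessed blindly. Apply Lemma 4 with $X=\ell_{B_0}$ and $\nu=f^{\otimes b}$, letting $\mathcal G$ consist of $\Sigma$, the directions and the seeds. Let $\mathcal E$ be the set of amplitudes for which $0<\|u_{J,Q}\|\le\beta_Q$. Here $\mu\le N^{b/2}$. By Markov's inequality, $-\log\nu(X)\le bw$ with probability at least $1-2/w$. We may therefore take $\Lambda=2bw$.

Evaluate $u_{J,Q}$ at each of the $\lceil e^{6bw}\rceil$ draws. Keep the nonzero value with the smallest score on $\lfloor m/w\rfloor$ new directions, or output $s_0/|s_0|^2$ if all values are zero. By Lemma 2, all scores are accurate to within $1/(4w)$, except with probability $8\exp(6bw-cm/w^3)\le1/w$.

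We have obtained a texture-free rule $u'$, using at most $(1+2/w)m$ snapshots, such that under the prior

$$\mathbb P(\|u'\|\le e^{1/w})\ge\mathbb P(\|u_G\|\le1)-C/w . \tag{14}$$

### 6) Removing the prior and the threshold

Fix finitely many matrices in $\mathcal S_N$. The vectors of success probabilities of randomized texture-free rules with $\lfloor(1+2/w)m\rfloor$ snapshots form a convex set. Since (14) can be achieved for every prior on these matrices, the separating hyperplane theorem gives one rule satisfying (14) at each of them, with $C$ replaced by $C+1$.

Regard rules as Markov kernels into the one-point compactification of $\{u^*s_0=1\}$. We use a standard compactness theorem for decision rules [18]. For a dominated family of laws on a Euclidean space and a compact metric action space, the kernels are compact in the weakest topology making the expectation of each continuous function of the action, under each law, continuous.

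The laws of the directions are dominated. For each $\Sigma$, the success set $\{\|u\|\le e^{1/w}\}$ is compact, so its probability is upper semicontinuous in the kernel. By the finite intersection property, one rule satisfies (14) for all $\Sigma\in\mathcal S_N$. Replacing the action at infinity by $s_0/|s_0|^2$ can only help.

Apply this result to the steering vector $e^{i/w}s_0$ and the rule $e^{-i/w}u_G$, and rescale. For each $i\in\mathbb Z$ we obtain a texture-free rule $R_i$, on the same snapshots, such that for all $\Sigma$

$$\mathbb P(\|R_i\|\le e^{(i+1)/w})\ge\mathbb P(\|u_G\|\le e^{i/w})-C/w .$$

Score all the $R_i$ on $\lfloor m/w\rfloor$ new directions. Let $u_R=R_i$ for the smallest $i$ with $\mathrm{sc}(R_i)\le(i+2)/w$, and let $u_R=s_0/|s_0|^2$ if there is none. The norms $\|R_i\|$ are bounded below, so Lemma 2 and the Borel–Cantelli lemma show that almost surely only finitely many negative $i$ pass this test.

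Fix $\Sigma$ and $\gamma$, and let $i_0=\lceil w\log\gamma^{-1/2}\rceil$. If $\|R_{i_0}\|\le e^{(i_0+1)/w}$, then $i_0$ passes except with probability $4e^{-cm/w^3}$. An index $i\le i_0$ with $\|R_i\|>e^{(i_0+3)/w}$ passes with probability at most $4e^{-cm(i_0-i+1)/w^3}$. Summing these bounds gives

$$\mathbb P\big(\mathrm{SNR}(u_R)\ge e^{-8/w}\gamma\big)\ge\mathbb P\big(\mathrm{SNR}(u_G)\ge\gamma\big)-C/w .$$

The rule $u_R$ uses at most $(1+3/w)m\le n$ snapshots. For $C_0$ large enough, this proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Keep $w,\kappa,k,F_{i,t}$ and $H$ from Appendix B. The hypothesis gives $N\ge N_0$, so (5) applies. Let $\mathcal I(i,t)=I(\theta;F_{i,t})$. For $i<m\le t$, exchangeability and (5) give

$$\begin{aligned}
\mathcal I(i+1,t+1)-\mathcal I(i,t+1)&=H(i,t)-h(\ell_0\mid d_0,F_{i,t},\theta)\\
&\le H(i,t)-H(i+k,t+k)+\frac{\mathcal I(i+k,t+k)-\mathcal I(i,t)}{k\kappa}+\frac C\kappa .
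\end{aligned}$$

Sum over $0\le i<m$ and average over $m\le t<m+\lfloor m/w\rfloor$. By monotonicity, the left side becomes at least $\mathcal I(m,m)-\mathcal I(0,n)$.

Each amplitude adds at most $w$ to $\mathcal I$, so all its values on the right lie in $[0,\ \mathcal I(0,n)+2mw]$. Telescoping first in $t$ and then in $i$ gives

$$\mathcal I(m,m)-\mathcal I(0,n)\le3kw^2+\frac{3w}\kappa\big(\mathcal I(0,n)+2mw\big)+\frac{Cm}\kappa\le\varepsilon\,\mathcal I(0,n)+\varepsilon m .$$

Since $\mathcal I(m,m)=I(\theta;g_1,\dots,g_m)$, the theorem follows. ∎
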